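# An Aliasing Barrier for the Frame Representation of Sampled Images with Edges

Claude

*Autonomous unpublished manuscript*

Ridgelets, curvelets and shearlets represent edges more sparsely than wavelets in the continuum. It has long been hoped that thresholding their digital versions would improve on the wavelet rate $n^{-1}$ for denoising $n\times n$ pixels at a fixed noise level. This paper shows that aliasing stands in the way.

Take any sensor that aliases, such as pixel averaging, and any smooth object with a smooth edge, placed at random. In every frame of the pixel grid whose bounds have ratio at most $n^{10}$, the expected ideal risk of thresholding is at least $c\,n^{-1}$. In a tight frame, coefficient energy $c\,n^{-1}$ per pixel remains on average after the $cn$ largest terms are removed. We obtain corresponding bounds for the actual risk in well-conditioned bases and, with explicit dependence on the frame, for soft and hard thresholding in redundant frames.

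The aliasing hypothesis is necessary: without it, some tight frame improves the ideal risk by a power of $n$. For voxel averages in dimension $d$, the number of tight-frame coefficients needed to pass below the voxel-scale error has exact order $n^{d/2}$ in the worst case. This order is attained by a monoscale local Fourier frame.

**Key Words and Phrases.** Edges. Sampling. Aliasing. Frames. Digital ridgelets. Curvelets. Uncertainty principles. Thresholding. Local Fourier transform.

## 1 Introduction

Candès [2] showed that thresholding a localized ridgelet expansion approximates images with edges faster than any wavelet expansion does. He ended with a conjecture that a digital ridgelet transform, applied to noisy pixels, would nearly attain the minimax rate of estimation. We study whether thresholding in *any* frame of the pixel grid can do this.

### 1.1 The problem of pixels

Let $\mathcal G_n=\{0,\dots,n-1\}^d$ with $d\ge2$. A *sensor* is a finite real measure $h$ on $\mathbb R^d$, of total mass one, such that $|h|$ has moments of all orders. The digital image of a scene $f$ is

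$$S_nf(p)=\int f\Big(\frac{p+x}{n}\Big)\,dh(x),\qquad p\in\mathcal G_n .$$

Lebesgue measure on $[0,1]^d$ gives pixel averages, and $\delta_0$ gives point samples. In the statistical problem we observe

$$y=u+\sigma W,\qquad u=S_nf, \tag{1.1}$$

where $W$ has independent standard normal entries. The error of an estimate is $\mathrm{MSE}(u)=n^{-d}E\|\hat u-u\|^2$.

Let $d=2$ and fix $\sigma$. On images with edges, wavelet thresholding has error $n^{-1}$ up to a logarithm. For images of smoothness $1<r\le3/2$ away from the edge, the conjecture of [2, Section 5.4] asks for the minimax rate, which with $n^2$ pixels is $n^{-2r/(r+1)}$.

Our lower bounds need only the rigid motions of a single scene. Call

$$f=g_0+g\,1_\Omega$$

an *object* if $g_0,g\in C_c^\infty(\{|x|<1/8\})$, the set $\Omega$ is bounded and open with $C^\infty$ boundary, and $g$ does not vanish identically on $\partial\Omega$. A small disk and a smoothly windowed half-plane are examples. The *placements* of $f$ are

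$$f_{\theta,v}(x)=f(\theta(x-v)),\qquad \theta\in SO(d),\quad |v-x_0|\le1/4,$$

where $x_0$ is the center of the unit cube. They are supported in $[1/8,7/8]^d$. We write $\mathbb E$ for the uniform average over $(\theta,v)$.

### 1.2 Frames and thresholding

A frame $\Phi=(\varphi_i)$ is a finite or countable family of nonzero real vectors in $\ell_2(\mathcal G_n)$ with

$$A\|u\|^2\le\sum_i\langle u,\varphi_i\rangle^2\le B\|u\|^2 .$$

It is Parseval if $A=B=1$. We always have $\|\varphi_i\|^2\le B$ and $\sum_i\|\varphi_i\|^2\le Bn^d$.

Put $\alpha_i=\langle u,\varphi_i\rangle$, and let $|\alpha|_{(k)}$ be the $k$th largest modulus. The two usual measures of sparsity are the *tail* and the *ideal risk*:

$$t_m(u,\Phi)=\frac1{An^d}\sum_{k>m}|\alpha|^2_{(k)},\qquad 
\mathcal I(u,\Phi,\sigma)=\frac1{An^d}\sum_i\min(\alpha_i^2,\sigma^2\|\varphi_i\|^2).$$

The tail bounds the per-pixel squared error of reconstruction from the $m$ largest coefficients, with equality in an orthonormal basis. It is the quantity estimated in [2] and [5]. The ideal risk is the benchmark of Donoho and Johnstone [10] for thresholding noisy coefficients.

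### 1.3 Directional transforms and sampled data

In the continuum, curvelets give the tail $m^{-2}(\log m)^3$ for piecewise $C^2$ images with $C^2$ edges [5]. Thresholding is then nearly minimax in the continuous white noise model; see the account in [12], and [3] for ridgelets. Many digital transforms have been modeled on these systems [4, 6, 9, 15].

For the pixel model (1.1), the rate $n^{-4/3}$ is achieved up to logarithms by Donoho's wedgelets [7], which search a large dictionary adaptively. Maleki, Narayan and Baraniuk [16] compare several methods in that model. The lower bounds for frames that we know concern the continuum. They rest either on the entropy of the image class [8] or on a prescribed geometry of the frame elements [17]. Neither applies to an arbitrary frame and a three-parameter family of images.

### 1.4 Aliasing

Write $\hat h(\xi)=\int e^{-i\xi\cdot x}dh(x)$.

**Definition 1.1** *The sensor $h$* **aliases** *if $\hat h(\xi)\,\hat h(\xi+2\pi j)\neq0$ for some $\xi\in\mathbb R^d$ and some $j\in\mathbb Z^d\setminus\{0\}$.*

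Every compactly supported sensor aliases, since $\hat h$ is then analytic and its zero set is null. Every Gaussian sensor aliases as well.

Directional systems work because edges with different orientations occupy different frequencies. Sampling identifies $\xi$ with $\xi+2\pi j$, so that one digital frequency carries two orientations. A vector that responds strongly to a few edges of the first orientation must then respond weakly to a great many edges of the second. These weak responses form the tail.

### 1.5 Achievements

We prove the following.

1. In the plane, at a fixed noise level, the expected ideal risk is at least $c/n$. This holds for every aliasing sensor, every object and every frame with $B/A\le n^{10}$ (Theorem 3.1). Straight edges are included, so no well-conditioned digital ridgelet transform has the sparsity of its continuous model on such data.

2. The actual risk obeys the same bound for all coordinatewise rules in well-conditioned bases. For soft and hard thresholding in a frame, it is at least $n^{-1-o(1)}$ provided that $B/A$, $B/\min_i\|\varphi_i\|^2$ and the normalized hard thresholds are $n^{o(1)}$ (Theorem 3.2). These procedures therefore cannot realize the conjecture of [2] for any $r>1$.

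3. On the usual class of piecewise $C^2$ images, Parseval frames can improve the order of the wavelet ideal risk at fixed $\sigma$ exactly when the sensor does not alias. For pixel averages, the continuum rate is recovered only when $\sigma$ is at least about $n^{1/4}$ (Theorem 3.3).

4. For voxel averages in dimension $d$, making the tail of a Parseval frame a small multiple of $1/n$ takes order $n^{d/2}$ terms for a ball. This many terms suffice for every object (Theorem 3.4).

Section 2 proves the uncertainty principle behind the lower bounds. Section 3 states the results, Section 4 proves them, and Section 5 discusses their scope. Constants $c,C>0$ may change from line to line and never depend on $n$.

## 2 An uncertainty principle for aliases

In this section $h$ aliases, and $f$ is a bounded Borel function supported in $\{|x|<1/8\}$. The argument combines two known ideas. One is the passage from small mutual coherence to an uncertainty principle [11, 13]. The other is the cross relation between two filtered copies of one signal, used in blind channel identification [19].

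### 2.1 Two aliases

The condition in Definition 1.1 is open. We may therefore fix linearly independent $\xi_1,\xi_2$ with

$$\xi_2-\xi_1\in2\pi\mathbb Z^d,\qquad |\xi_1|\ne|\xi_2|,\qquad \hat h(\xi_1)\hat h(\xi_2)\neq0 .$$

Fix $e\in\mathbb R^d$ with $e\cdot\xi_l\notin2\pi\mathbb Z$ for $l=1,2$, and put

$$H(\xi)=(\exp(ie\cdot\xi)-1)^d\,\hat h(\xi).$$

Take $0<\delta<1$ so small that $H$ has no zero within distance $2\delta$ of $\xi_1$ or $\xi_2$. Let $\chi\in C_c^\infty(\{|\eta|<\delta\})$ be nonnegative and equal to one for $|\eta|\le\delta/2$. Let $w\in C_c^\infty(\{|x-x_0|<1/20\})$ be nonzero with $0\le w\le1$, and put $w_n=w(\cdot/n)$.

We work in pixel units. Define $F_\theta(x)=f(-\theta x/n)$, and define $M_n$ and $G_{l,\theta}$ by

$$M_n(|\xi|)=\int|\hat F_\theta(\xi)|^2d\theta,\qquad \hat G_{l,\theta}(\eta)=\chi(\eta)\hat F_\theta(\xi_l+\eta),$$

where $d\theta$ is Haar probability measure. Thus $G_{l,\theta}$ is the part of the object seen at the $l$th alias. We assume three estimates for large $n$, the last with a parameter $\lambda=\lambda_n>0$.

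- **(E1)** $M_n(\rho)\le Cn^{d-1}\rho^{-d-1}$ for all $\rho>0$.
- **(E2)** $\int_JM_n(\rho)\,d\rho\ge c_J\,n^{d-1}$ for each fixed nondegenerate compact interval $J\subset(0,\infty)$.
- **(E3)** For all $\theta,\theta',z,z'$,
$$\Big|\int w_n(x)^2\,G_{2,\theta'}(x-z)\,\overline{G_{1,\theta}(x-z')}\,dx\Big|\le C\lambda^2 .$$

Let $Z(r)$ be the ball of radius $rn$ about $nx_0$, and put

$$u_{\theta,z}=S_nf_{\theta,z/n},\qquad \Delta_{\theta,z}=u_{\theta,z+e}-u_{\theta,z}\qquad(z\in\mathbb R^d).$$

Write $\operatorname{Ave}$ for the average over $\theta\in SO(d)$ and $z\in Z(0.24)$. For large $n$, both $z$ and $z+e$ lie in $Z(1/4)$. Hence, for any nonnegative function $X$,

$$\operatorname{Ave}\,[X(u_{\theta,z})+X(u_{\theta,z+e})]\le C\,\mathbb E\,X(S_nf_{\theta,v}). \tag{2.1}$$

**Theorem 2.1** *Assume (E1)–(E3). There are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\Phi$ be a frame with $B\le n^{10}A$, and let $I$ be an index set with $\sum_{i\notin I}\|\varphi_i\|^2\le cAn^d$. Then*

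$$\operatorname{Ave}\sum_{i\in I}\min\big(\langle\Delta_{\theta,z},\varphi_i\rangle^2,\ \lambda^2\|\varphi_i\|^2\big)\ge cA\,n^{d-1}. \tag{2.2}$$

### 2.2 A single analyzing vector

For a real vector $\varphi\in\ell_2(\mathcal G_n)$, define

$$\varepsilon(\varphi)=\int\!\!\int_{Z(0.24)}\min\big(\langle\Delta_{\theta,z},\varphi\rangle^2,\lambda^2\|\varphi\|^2\big)\,dz\,d\theta .$$

With $P_{\theta,\theta'}=G_{1,\theta}*G_{2,\theta'}$, define also

$$Y_\varphi(\theta,\theta',x)=w_n(x)\sum_{p\in\mathcal G_n}\varphi(p)\,e^{-i\xi_1\cdot p}\,P_{\theta,\theta'}(x-p).$$

Norms below are taken in all variables.

**Lemma 2.2** *We have $\|Y_\varphi\|_2^2\le Cn^{2d-2}\|\varphi\|^2$. Moreover, for every $K$,*

$$\|Y_\varphi\|_2^2\le Cn^{d-1}\varepsilon(\varphi)+C_Kn^{-K}\|\varphi\|^2. \tag{2.3}$$

**Proof of Lemma.** By homogeneity take $\|\varphi\|=1$. Write $\varepsilon=\varepsilon(\varphi)$, $Y=Y_\varphi$ and $\hat\varphi(\xi)=\sum_p\varphi(p)e^{-i\xi\cdot p}$.

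The function $z\mapsto\langle u_{\theta,z},\varphi\rangle$ has Fourier transform $\hat F_\theta\hat h\hat\varphi$. Let $D(\theta,z)$ be its $d$th forward difference with step $e$, so that $\hat D=\hat F_\theta H\hat\varphi$. By (E1) and the periodicity of $\hat\varphi$,

$$\|D\|_2^2\le Cn^{d-1}\int(1+|\xi|)^{-d-1}|\hat\varphi(\xi)|^2d\xi\le Cn^{d-1}. \tag{2.4}$$

*Two formulas for $Y$.* Define Schwartz functions $q_l$ by $\hat q_l(\eta)=\chi(\eta)/H(\xi_l+\eta)$. For a function $a(\theta,z)$ put

$$T_1a(\theta,\theta',\cdot)=w_n\cdot\big[G_{2,\theta'}*q_1*(e^{-i\xi_1\cdot z}a(\theta,z))\big],$$

$$T_2a(\theta,\theta',\cdot)=w_n\cdot\big[G_{1,\theta}*q_2*(e^{-i\xi_2\cdot z}a(\theta',z))\big].$$

When $a=D$, the bracket in $T_l$ has Fourier transform $\hat G_{1,\theta}(\eta)\hat G_{2,\theta'}(\eta)\hat\varphi(\xi_l+\eta)$. Since $\hat\varphi(\xi_1+\eta)=\hat\varphi(\xi_2+\eta)$, we obtain

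$$Y=T_1D=T_2D. \tag{2.5}$$

This identity is where aliasing enters.

*Three operator bounds.* Plancherel's theorem and (E1), applied in the rotation on which $a$ does not depend, give

$$\|T_la\|_2^2\le Cn^{d-1}\|a\|_2^2. \tag{2.6}$$

Together with (2.4) and (2.5), this proves the first assertion. Since $q_l\in L_1$, condition (E3) gives

$$|\langle T_1a,T_2a\rangle|\le C\lambda^2\|a\|_1^2. \tag{2.7}$$

Finally, each convolution kernel in $T_l$ is a bounded function supported in $\{|x|\le n/8\}$, convolved with a fixed Schwartz function. The support of $w_n$ is at distance at least $0.18n$ from the complement of $Z(0.23)$. Young's inequality and (2.4) therefore give

$$\|T_l(D\,1_{Z(0.23)^c})\|_2^2\le C_Kn^{-K}. \tag{2.8}$$

*Splitting the response.* For $z\in Z(0.23)$, the value $D(\theta,z)$ is a fixed linear combination of the numbers $\langle\Delta_{\theta,z+ke},\varphi\rangle$ with $0\le k<d$. The function $\min(|\cdot|,\lambda)$ is subadditive, so

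$$\int\!\!\int_{Z(0.23)}\min(D^2,\lambda^2)\,dz\,d\theta\le C\varepsilon .$$

Write $D1_{Z(0.23)}=D^\flat+D^\sharp$, according as $|D|\le\lambda$ or $|D|>\lambda$. Then $\|D^\flat\|_2^2\le C\varepsilon$, and $D^\sharp$ vanishes off a set of measure $C\varepsilon/\lambda^2$. By Cauchy–Schwarz and (2.4), $\|D^\sharp\|_1^2\le Cn^{d-1}\varepsilon/\lambda^2$. Thus (2.7) yields

$$|\langle T_1D^\sharp,T_2D^\sharp\rangle|\le Cn^{d-1}\varepsilon .$$

By (2.5), (2.6) and (2.8), we have $T_lD^\sharp=Y-r_l$ with $\|r_l\|_2^2\le Cn^{d-1}\varepsilon+C_Kn^{-K}$. Consequently

$$\|Y\|_2^2\le Cn^{d-1}\varepsilon+\|Y\|_2(\|r_1\|_2+\|r_2\|_2)+\|r_1\|_2\|r_2\|_2,$$

which implies (2.3). ∎

### 2.3 Summing over the frame

The map $\eta\mapsto(|\xi_1+\eta|,|\xi_2+\eta|)$ has rank two at $\eta=0$. So the image of Lebesgue measure on $\{|\eta|\le\delta/2\}$ dominates a positive multiple of Lebesgue measure on some rectangle $J_1\times J_2$. By (E2),

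$$\iint\|P_{\theta,\theta'}\|_2^2\,d\theta\,d\theta'
=(2\pi)^{-d}\int\chi^4M_n(|\xi_1+\eta|)M_n(|\xi_2+\eta|)\,d\eta\ge cn^{2d-2}.$$

The spectrum of $P_{\theta,\theta'}$ lies in $(-\pi,\pi)^d$. Hence $\sum_{p\in\mathbb Z^d}|P_{\theta,\theta'}(x-p)|^2=\|P_{\theta,\theta'}\|_2^2$ for every $x$.

If $w_n(x)\ne0$, the points $p\notin\mathcal G_n$ contribute $O(n^{-K})$ to this sum. Indeed, they satisfy $|x-p|\ge0.45n$, while $P_{\theta,\theta'}$ is the convolution of a fixed Schwartz function with a function of size $O(n^d)$ supported in $\{|x|\le n/4\}$.

The lower frame inequality also holds for complex vectors. Apply it for each $(\theta,\theta',x)$ and integrate to get

$$\sum_i\|Y_{\varphi_i}\|_2^2\ge c_1A\,n^{3d-2}.$$

If the constant $c$ in Theorem 2.1 is small, the first bound of Lemma 2.2 shows that the indices outside $I$ account for at most half of the right side. Summing (2.3) over $I$ now gives

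$$\tfrac12c_1An^{3d-2}\le Cn^{d-1}\sum_{i\in I}\varepsilon(\varphi_i)+C_KBn^{d-K}.$$

With $K=10$ the last term is negligible. Dividing by $n^{d-1}|Z(0.24)|$ proves Theorem 2.1. ∎

## 3 Main Results

The first three theorems concern the plane. The frame may depend on $n$, $\sigma$, the sensor and the object, but not on the placement or the noise.

**Theorem 3.1** *Let $d=2$, let $h$ alias, and let $f$ be an object. There are $c>0$ and $n_0$, depending only on $f$ and $h$, such that for $n\ge n_0$ every frame with $B\le n^{10}A$ satisfies*

$$\mathbb E\,\mathcal I(S_nf_{\theta,v},\Phi,\sigma)\ge\frac{c\,\min(\sigma^2,1)}{n}\qquad\text{for all }\sigma>0,$$

$$\mathbb E\,t_m(S_nf_{\theta,v},\Phi)\ge\frac cn\qquad\text{for all }m\le c\,n\,A/B .$$

No restriction is placed on the number, shape or norms of the frame elements.

In a redundant frame, a lower bound on the ideal risk does not by itself bound the actual risk. We therefore treat the latter separately. Let $\mathcal S=\sum_i\varphi_i\varphi_i^T$, and consider

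$$\hat u=\sum_i\eta_i(\langle y,\varphi_i\rangle)\,\mathcal S^{-1}\varphi_i$$

with nonrandom functions $\eta_i$. Soft and hard thresholding at $s_i\ge0$ are the rules $\operatorname{sgn}(x)(|x|-s_i)_+$ and $x1_{\{|x|>s_i\}}$. Put

$$\kappa=B/A,\qquad \varrho=B/\inf_i\|\varphi_i\|^2 .$$

For an equal-norm tight frame, $\varrho$ is the redundancy.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, the following hold for large $n$.*

*(a) Fix $\sigma>0$ and $\kappa_0$. If $\Phi$ is a basis with $\kappa\le\kappa_0$, and the $\eta_i$ are arbitrary measurable functions, then $\mathbb E\,\mathrm{MSE}(S_nf_{\theta,v})\ge c/n$.*

*(b) For hard thresholding with $s_i\le\tau\sigma\|\varphi_i\|$,*

$$\mathbb E\,\mathrm{MSE}(S_nf_{\theta,v})\ge\frac{c\,\min(\sigma^2,1)}{\kappa^2\varrho\,(1+\tau^2)\,n}.$$

*For soft thresholding at arbitrary thresholds, the same bound holds with $\tau=0$.*

*(c) Fix $\sigma>0$ and $\kappa_0$. For any frame with $\kappa\le\kappa_0$, and soft or hard thresholding at arbitrary thresholds, some difference of two placements $u=S_n(f_{\theta,v'}-f_{\theta,v})$ has $\mathrm{MSE}(u)\ge c/n$.*

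*The constants depend on $f$ and $h$, and in (a) and (c) also on $\sigma$ and $\kappa_0$.*

For upper bounds we use the class $\mathcal E$ of planar images $g_0+g1_\Omega$ with the following properties. The functions $g_0,g$ are supported in $[1/10,9/10]^2$ and have $C^2$ norm at most $L$. The set $\Omega\subset[1/10,9/10]^2$ is star-shaped about some point, with a radius function that takes values in $[1/L,1/2]$ and has $C^2$ norm at most $L$. We fix $L$ so large that $\mathcal E$ contains all placements of the disk of radius $1/10$. Define

$$\mathcal I_n^*(\sigma)=\inf_{\Phi\text{ Parseval}}\ \sup_{f\in\mathcal E}\ \mathcal I(S_nf,\Phi,\sigma).$$

**Theorem 3.3** *(a) Fix $\sigma>0$. If $h$ aliases, then $\mathcal I_n^*(\sigma)\asymp n^{-1}$, and the Haar system attains this order. If $h$ does not alias, then $\mathcal I_n^*(\sigma)\le Cn^{-6/5}(\log n)^3$.*

*(b) For pixel averages, there is a Parseval frame with*

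$$\sup_{f\in\mathcal E}t_m(S_nf,\Phi)\le C\big(m^{-2}(\log m)^3+n^{-1}\big),\qquad m\ge2. \tag{3.1}$$

*Moreover, for large $n$ and $1\le\sigma\le\sqrt n$,*

$$c\big[(\sigma/n)^{4/3}+n^{-1}\big]\le\mathcal I_n^*(\sigma)\le C\big[(\sigma/n)^{4/3}\log n+n^{-1}\big]. \tag{3.2}$$

For pixel averages, the best worst-case tail of a Parseval frame thus stays at order $1/n$ throughout the range $\sqrt n(\log n)^{3/2}\le m\le cn$.

The term $n^{-1}$ in (3.2) is absent from the minimax risk. The class $\mathcal E$ has an $\epsilon$-net in $L_2$ with $\exp(C/\epsilon)$ elements. Least squares over the pixel averages of this net has error at most $C(\epsilon^2+\sigma^2n^{-2}\epsilon^{-1})$, which is $C(\sigma/n)^{4/3}$ for the best $\epsilon$.

**Theorem 3.4** *Let $d\ge2$.*

*(a) Let $h$ alias, and let $f$ be the indicator of the ball of radius $1/10$. For large $n$, every frame with $B\le n^{10}A$ satisfies*

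$$\mathbb E\,t_m(S_nf_{\theta,v},\Phi)\ge c/n\qquad\text{for all }m\le c\,n^{d/2}A/B .$$

*(b) Let $h$ be voxel averaging, let $f$ be any object, and let $\epsilon>0$. For large $n$ there is a Parseval frame of windowed sinusoids at a single scale, with local means treated separately, such that every placement satisfies*

$$t_m(S_nf_{\theta,v},\Phi)\le\epsilon/n\qquad\text{for all }m\ge C_{f,\epsilon}\,n^{d/2}.$$

In dimension three, continuum shearlets reach the error $\epsilon/n$ with about $n$ terms, up to logarithms [14], and wavelets need about $n^2$. On voxel data the best possible order is $n^{3/2}$.

## 4 Proof of the Main Results

### 4.1 Planar edges

**Lemma 4.1** *If $\delta$ is small enough, every planar object satisfies (E1)–(E3) with $\lambda=1$.*

**Proof of Lemma.** Let $\nu$ be the outer normal of $\Omega$. The divergence theorem gives

$$\int_\Omega e^{-i\xi\cdot x}g\,dx=\frac i{|\xi|^2}\int_{\partial\Omega}e^{-i\xi\cdot x}(\xi\cdot\nu)g\,d\ell-\frac i{|\xi|^2}\int_\Omega e^{-i\xi\cdot x}\,\xi\cdot\nabla g\,dx .$$

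Iterating, we obtain for each $K$ a finite expansion

$$\hat f(\xi)=\sum_jb_j(\xi)\int_{\partial\Omega}e^{-i\xi\cdot x}a_j(x)\,d\ell(x)+O(|\xi|^{-K}),\qquad|\xi|\ge1. \tag{4.1}$$

Here $a_j$ is smooth, and $b_j$ is smooth away from zero and homogeneous of degree at most $-1$. By a partition of unity, we may assume that each $a_j$ is supported in an arc as short as we wish.

*(E1).* This is the familiar average decay estimate; compare [1]. Consider one arc $\gamma(s)$, parametrized by length, whose unit tangents are within $1/10$ of a unit vector $t$. Put

$$U(\omega)=\int e^{-iR\omega\cdot\gamma(s)}a_j(\gamma(s))\,ds,\qquad|\omega|=1,\quad R\ge1 .$$

If $|\omega\cdot t|\ge1/2$, integration by parts gives $U(\omega)=O(R^{-K})$.

For the remaining directions, insert a smooth cutoff supported in $|\omega\cdot t|\le3/4$ and expand $|U|^2$ as a double integral. The angular derivative of $\omega\cdot(\gamma(s)-\gamma(s'))$ has modulus at least $|s-s'|/2$, and its higher derivatives are $O(|s-s'|)$. Two integrations by parts in the angle give

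$$\int|U|^2d\omega\le C\iint(1+R|s-s'|)^{-2}ds\,ds'+CR^{-K}\le C/R .$$

Hence $\int|\hat f(R\omega)|^2d\omega\le CR^{-3}$. This bound is trivial for $R\le1$. Since $\hat F_\theta(\xi)=n^2\hat f(-n\theta\xi)$, (E1) follows.

*(E2).* Choose a nonzero radial Schwartz function $k$ with $\hat k$ supported in $\{|\xi|\in J\}$. Then $\|f(\cdot/n)*k\|_2^2\le C\int_JM_n$. Since $\int k=0$,

$$(f(\cdot/n)*k)(nx+t\nu(x))\longrightarrow g(x)\,(1_{\{x_1<0\}}*k)(t,0),$$

uniformly for $x\in\partial\Omega$ and bounded $t$. The last factor is not identically zero, because its derivative has Fourier transform $-\hat k(\cdot,0)$. Integrating over a tube of fixed width about $n\,\partial\Omega$ gives $\|f(\cdot/n)*k\|_2^2\ge cn$.

*(E3).* Let $\beta\in(0,\pi/2]$ be the angle between the lines $\mathbb R\xi_1$ and $\mathbb R\xi_2$. Take the arcs in (4.1) so short that the normal turns by at most $\beta/10$ on each. Take $\delta$ so small that $\xi_l+\eta$ makes an angle at most $\beta/10$ with $\xi_l$ whenever $|\eta|\le\delta$.

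The edge of $F_\theta$ is covered by the images of these arcs under $-n\theta^{-1}$. Call such an arc *$l$-active* if one of its normal lines is within $\beta/5$ of $\mathbb R\xi_l$. By nonstationary phase, an inactive arc contributes $O(n^{-K})$ to $\hat G_{l,\theta}$, uniformly in $\theta$.

The multipliers $\chi(\eta)\,n\,b_j(-n\theta(\xi_l+\eta))$ are bounded in $C_c^\infty$. Therefore, up to a term of $L_2$ norm $O(n^{-K})$, the function $G_{l,\theta}$ is bounded in modulus by

$$C\sum_{\gamma\ l\text{-active}}\int(1+|x-\gamma(s)|)^{-3}ds .$$

The sum has a bounded number of terms, and each arc is parametrized by length. The discarded term is harmless in (E3), by Cauchy–Schwarz.

Now let $\gamma$ be a translate of a $1$-active arc for $\theta$, and let $\gamma_*$ be a translate of a $2$-active arc for $\theta'$. Every tangent or chord of $\gamma$ makes an angle at least $2\beta/5$ with every tangent or chord of $\gamma_*$. So $(s,s')\mapsto\gamma(s)-\gamma_*(s')$ is injective, with Jacobian bounded below. The contribution of this pair to (E3) is at most

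$$C\iint(1+|\gamma(s)-\gamma_*(s')|)^{-3}ds\,ds'\le C\int_{\mathbb R^2}(1+|x|)^{-3}dx\le C. \qquad ∎$$

**Proof of Theorem 3.1.** Apply Theorem 2.1 with $I$ the full index set. By (2.1) and the subadditivity of $\min(|\cdot|,\lambda\|\varphi_i\|)$,

$$\mathbb E\sum_i\min(\alpha_i^2,\lambda^2\|\varphi_i\|^2)\ge cAn^{d-1},\qquad\alpha_i=\langle S_nf_{\theta,v},\varphi_i\rangle. \tag{4.2}$$

For $d=2$ and $\lambda=1$, this gives the bound on the ideal risk. Any $m$ terms contribute at most $m\lambda^2B$ to the sum in (4.2). After decreasing $c$, we therefore have

$$\mathbb E\,t_m\ge c/n\qquad\text{for }m\le c\,n^{d-1}\lambda^{-2}A/B. \tag{4.3}$$

This proves the theorem. ∎

### 4.2 The risk of thresholding

We first record that, for a placement of a planar object or a member $f$ of $\mathcal E$,

$$\sum_{p\in\mathbb Z^2}\Big|f\Big(\frac{p+x}n\Big)-f\Big(\frac{p+x'}n\Big)\Big|^2\le Cn(1+|x-x'|)^2. \tag{4.4}$$

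Indeed, the right side bounds the number of $p$ for which the segment from $p+x$ to $p+x'$ meets the dilated edge. There are $O(n^2)$ other nonzero terms, each at most $C|x-x'|^2/n^2$. By Minkowski's inequality, (4.4) implies $\|\Delta_{\theta,z}\|^2\le Cn$.

Write $u=u_{\theta,z}$, $u'=u_{\theta,z+e}$ and $\Delta=u'-u$. Let $\alpha_i$, $\alpha_i'$ and $a_i$ be their coefficients, so that $\sum a_i^2\le CBn$. Put $r(u)=E\|\hat u-u\|^2$.

The indices with $|a_i|>\Lambda\|\varphi_i\|$ contribute at most $CBn/\Lambda^2$ to (2.2). So if $\kappa\le\kappa_0$, there is a constant $\Lambda$ such that, for every $I$ allowed in Theorem 2.1,

$$\operatorname{Ave}\sum_{i\in I,\ |a_i|\le\Lambda\|\varphi_i\|}a_i^2\ge cAn. \tag{4.5}$$

**Proof of Theorem 3.2(a).** In a basis, $\langle\hat u,\varphi_i\rangle=\eta_i(\langle y,\varphi_i\rangle)$. Thus

$$B\,r(u)\ge\sum_iE\big(\eta_i(\langle y,\varphi_i\rangle)-\alpha_i\big)^2,$$

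and likewise for $u'$. If $|a_i|\le\Lambda\|\varphi_i\|$, the means of $\langle y,\varphi_i\rangle$ under $u$ and $u'$ differ by at most $\Lambda/\sigma$ standard deviations. The minimum of the two densities then has integral at least $c$. Since $(t-\alpha_i)^2+(t-\alpha_i')^2\ge a_i^2/2$ for every $t$, the two $i$th risks sum to at least $ca_i^2$. Now use (4.5) and (2.1). ∎

For the other two parts, let $N$ be a standard normal variable with density $\phi$. Put $\sigma_i=\sigma\|\varphi_i\|$ and $\bar\eta_i(x)=E\,\eta_i(x+\sigma_iN)$. Then $\bar\eta_i'(x)=p_i(x)+p_i(-x)$, where

$$p_i(x)=P(x+\sigma_iN>s_i)+\iota\,\frac{s_i}{\sigma_i}\,\phi\Big(\frac{s_i-x}{\sigma_i}\Big), \tag{4.6}$$

with $\iota=0$ for soft and $\iota=1$ for hard thresholding. The function $p_i$ increases on $(-\infty,s_i]$, and $\bar\eta_i'(x)\ge1/2$ for $|x|\ge s_i$.

Gaussian integration by parts gives

$$\mathcal J(u):=\sigma^{-1}E[\mathcal S(\hat u-u)W^T]=\sum_i\bar\eta_i'(\alpha_i)\,\varphi_i\varphi_i^T .$$

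The coordinates of $W$ are orthonormal random variables, and $\bar\eta_i'\ge0$. Dropping the off-diagonal terms of the squared norm and applying Bessel's inequality, we get

$$\sum_i\bar\eta_i'(\alpha_i)^2\|\varphi_i\|^4\le\|\mathcal J(u)\|_{HS}^2\le B^2r(u)/\sigma^2. \tag{4.7}$$

We also have $\mathcal S\,E\hat u=\sum_i\bar\eta_i(\alpha_i)\varphi_i$ and $\|E\hat u-u\|^2\le r(u)$.

**Proof of Theorem 3.2(b).** We may assume $\varrho<\infty$. Put $R=r(u)+r(u')$ and $b_i=\bar\eta_i(\alpha_i')-\bar\eta_i(\alpha_i)$. Let $\mathcal A$ be the set of indices with $a_ib_i>a_i^2/2$.

For $i\in\mathcal A$, let $x_i=\max(|\alpha_i|,|\alpha_i'|)$. We claim that $\bar\eta_i'(x_i)\ge1/4$. This is clear if $x_i\ge s_i$. Otherwise, the mean value theorem and the monotonicity of $p_i$ give $1/2<2p_i(x_i)\le2\bar\eta_i'(x_i)$. Since $\bar\eta_i'$ is even, (4.7) now yields

$$\mu:=\sum_{i\in\mathcal A}\|\varphi_i\|^2\le16\varrho BR/\sigma^2 .$$

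Pairing the difference of the biases at $u$ and $u'$ with $\mathcal S\Delta$ gives

$$\sum_ia_i(a_i-b_i)\le CB\sqrt{nR}.$$

For soft thresholding, $a_i(b_i-a_i)\le0$. For hard thresholding, $|b_i-a_i|\le2s_i$. In both cases,

$$\sum_{i\in\mathcal A}a_i(b_i-a_i)\le C\tau\sigma\sqrt{Bn\mu}\le C\tau B\sqrt{\varrho nR}.$$

Outside $\mathcal A$ we have $a_i^2\le2a_i(a_i-b_i)$. Combining these estimates,

$$\sum_i\min(a_i^2,\|\varphi_i\|^2)\le\sum_{i\notin\mathcal A}a_i^2+\mu\le CB(1+\tau\sqrt\varrho)\sqrt{nR}+16\varrho BR/\sigma^2 .$$

The average of the left side is at least $cAn$, by Theorem 2.1. Hence

$$\operatorname{Ave}R\ge cn\min\Big(\frac1{\kappa^2(1+\tau^2\varrho)},\ \frac{\sigma^2}{\kappa\varrho}\Big).$$

Since $\kappa,\varrho\ge1$, the result follows from (2.1). ∎

**Proof of Theorem 3.2(c).** The zero image is a difference of placements, so we may assume $r(0)\le n$.

By (4.6), there is a constant $\Lambda'$ such that $s_i\ge\Lambda'\|\varphi_i\|$ implies $\bar\eta_i'(x)\le1/2$ for $|x|\le\Lambda\|\varphi_i\|$. Let $I$ be the set of indices with $s_i\ge\Lambda'\|\varphi_i\|$. Outside $I$ we have $\bar\eta_i'(0)\ge c$. By (4.7),

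$$c\sum_{i\notin I}\|\varphi_i\|^2\le\operatorname{tr}\mathcal J(0)\le n\|\mathcal J(0)\|_{HS}\le Bn^{3/2}/\sigma .$$

So $I$ is allowed in Theorem 2.1 when $n$ is large.

The function $x-\eta_i(x)$ is odd, and it is nonnegative for $x\ge0$. Its Gaussian smoothing has the same two properties. Thus every term $a_i(a_i-\bar\eta_i(a_i))$ is nonnegative, and it is at least $a_i^2/2$ for the indices in (4.5). Pairing the bias at the image $\Delta$ with $\mathcal S\Delta$, we find

$$cAn\le\operatorname{Ave}\sum_ia_i(a_i-\bar\eta_i(a_i))\le CB\sqrt{n\operatorname{Ave}r(\Delta)} .$$

Therefore $r(\Delta_{\theta,z})\ge cn$ for some $(\theta,z)$. ∎

### 4.3 The best planar frames

We use the theorem of Candès and Donoho [5]: there is a Parseval frame $(\gamma_\mu)$ of $L_2(\mathbb R^2)$ such that

$$\sum_{k>m}|\langle f,\gamma\rangle|^2_{(k)}\le Cm^{-2}(\log m)^3,\qquad m\ge2, \tag{4.8}$$

uniformly over $\mathcal E$ and its translates by at most $1/20$. Here and below, a complex frame is made real by taking real and imaginary parts. This at most doubles the number of terms retained.

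**Proof of Theorem 3.3(a).** Suppose that $h$ aliases. The lower bound is Theorem 3.1 for the disk.

For the upper bound, restrict to $\mathcal G_n$ the Haar basis of a dyadic grid with side between $n$ and $2n$. Consider first pixel averages. The edge meets $O(1+n2^{-j})$ squares of side $2^j$, and on every other square the wavelet coefficients are $O(4^j/n)$. Hence

$$\sum_i\min(\alpha_i^2,1)\le Cn+C\sum_j\min(4^j,n^24^{-j})\le Cn .$$

By (4.4), replacing pixel averaging by any sensor changes the image by $O(\sqrt n)$ in norm. So the same bound holds for every sensor.

Suppose now that $h$ does not alias. The translates of $\{\hat h\ne0\}$ by $2\pi\mathbb Z^2$ are disjoint, so this set lies in a measurable fundamental domain $\Sigma$. The formula $\widehat{Uu}=\hat u1_\Sigma$ defines an isometry $U:\ell_2(\mathbb Z^2)\to L_2(\mathbb R^2)$.

Let $F=f(\cdot/n)$ and $F^h=\int F(\cdot+x)\,dh(x)$. Since $\hat h$ is integrable, $F^h$ is continuous. Its Fourier transform vanishes off $\Sigma$, so $U(F^h|_{\mathbb Z^2})=F^h$. By the moment condition, its samples outside $\mathcal G_n$ have norm $O(1)$.

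Put $\gamma_\mu^n=n^{-1}\gamma_\mu(\cdot/n)$. The restrictions of $U^*\gamma_\mu^n$ to $\mathcal G_n$ form a Parseval frame. In this frame the coefficients of $S_nf$ differ from $(\langle F^h,\gamma_\mu^n\rangle)$ by $O(1)$ in $\ell_2$.

We now apply Maurey's sampling argument. We have $\|F(\cdot+x)-F\|_2^2\le Cn|x|$, and the shifts $|x|>\sqrt n$ contribute $O(1)$ to $F^h-F$. Draw $J\le n$ independent shifts from the normalization of $|h|$, and discard those longer than $\sqrt n$. Computing the variance shows that there are $|x_k|\le\sqrt n$ and $|c_k|\le C/J$ with

$$\Big\|F^h-F-\sum_{k\le J}c_k\big(F(\cdot+x_k)-F\big)\Big\|_2^2\le Cn/J .$$

For $F$ and each of these translates, retain the indices of the $m_0$ largest coefficients. By (4.8), the remaining coefficients of $S_nf$ have energy at most $C(n/J+n^2m_0^{-2}(\log m_0)^3)$. Take $J=\lceil n^{1/5}\rceil$ and $m_0=\lceil n^{3/5}\rceil$. We have then retained $O(n^{4/5})$ terms and left energy $O(n^{4/5}(\log n)^3)$. Division by $n^2$ gives the claim. ∎

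**Proof of Theorem 3.3(b).** Let $U$ now be the isometry that maps $u$ to the function equal to $n\,u(p)$ on the pixel $(p+[0,1)^2)/n$. Then $US_nf=n\Pi f$, where $\Pi$ is the orthogonal projection onto such functions, and $\|f-\Pi f\|_2^2\le C/n$. The Parseval frame $(U^*\gamma_\mu)$ has coefficients $n\langle\Pi f,\gamma_\mu\rangle$, so (4.8) gives (3.1).

The upper bound in (3.2) follows from $\mathcal I\le\sigma^2m/n^2+t_m$, with $m\asymp(n/\sigma)^{2/3}\log n$.

The term $n^{-1}$ in the lower bound comes from Theorem 3.1. For the other term we use a hypercube, as in [8]. Let $k=\lceil(n/\sigma)^{1/3}\rceil$. Take $k^2$ separated smooth bumps, of width $\asymp1/k$ and height $ck^{-2}$, whose signed sums all lie in $\mathcal E$. Their pixel averages $v_j$ have disjoint supports, and we can arrange that $c\sigma\le\|v_j\|\le\sigma$.

Choose the signs at random. The $i$th coefficient then has variance $V_i=\sum_j\langle v_j,\varphi_i\rangle^2\le\sigma^2\|\varphi_i\|^2$, and its fourth moment is at most $3V_i^2$. The Paley–Zygmund inequality gives $E\min(\alpha_i^2,\sigma^2\|\varphi_i\|^2)\ge cV_i$. Finally,

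$$n^{-2}\sum_iV_i=n^{-2}\sum_j\|v_j\|^2\ge c(\sigma/n)^{4/3}. \qquad ∎$$

### 4.4 Balls

**Proof of Theorem 3.4(a).** The derivation of (4.3) is valid in every dimension. It therefore suffices to verify (E1)–(E3) with $\lambda^2=n^{d/2-1}$.

Rotations play no role. By the classical asymptotics of Bessel functions [18, Chapter VIII], (E1) holds. On compact sets away from zero, these asymptotics also give

$$\hat F(\xi)=n^{(d-1)/2}\sum_\pm e^{\pm in|\xi|/10}\,b_{\pm,n}(\xi),$$

where all derivatives of $b_{\pm,n}$ are bounded uniformly in $n$. The sum equals

$$c_d|\xi|^{-(d+1)/2}\cos\big(n|\xi|/10-(d+1)\pi/4\big)+O(1/n),\qquad c_d\ne0,$$

and this gives (E2).

For (E3), write $w_n(x)^2=(2\pi)^{-d}\int\widehat{w^2}(\zeta)e^{i\zeta\cdot x/n}d\zeta$ and apply Plancherel's theorem for each $\zeta$. Since $\widehat{w^2}$ is integrable, it is enough to bound the integrals

$$n^{d-1}\int\exp\Big(\frac{in}{10}\big(\pm|\xi_1+\eta|\pm|\xi_2+\eta-\zeta/n|\big)+i(z'-z)\cdot\eta\Big)\,b(\eta)\,d\eta .$$

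Here $b$ has uniformly bounded derivatives, and it is supported where $|\eta|\le\delta$ and $|\eta-\zeta/n|\le\delta$.

Let $\Pi_l$ be the orthogonal projection onto $\xi_l^\perp$. The Hessian of $\pm|\xi_1+\eta|\pm|\xi_2+\eta-\zeta/n|$ is within $O(\delta)$ of

$$\pm\Pi_1/|\xi_1|\pm\Pi_2/|\xi_2| .$$

This matrix is invertible for each choice of signs. On the plane spanned by $\xi_1$ and $\xi_2$, it combines two rank-one projections in independent directions with nonzero weights. On the orthogonal complement it is a nonzero scalar, because $|\xi_1|\ne|\xi_2|$.

For small $\delta$, stationary phase [18, Chapter VIII] therefore bounds the oscillatory integral by $Cn^{-d/2}$, uniformly in $\zeta$ and in the linear term. Thus (E3) holds with $\lambda^2=n^{d/2-1}$. ∎

### 4.5 Monoscale Fourier frames

**Proof of Theorem 3.4(b).** We use the localization of [2], with sinusoids in place of ridgelets. Fix a small $\beta>0$ and a large integer $T$, and put $b=\lceil\beta\sqrt n\rceil$. Constants $C$ in this proof do not depend on $\beta$ or $T$.

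Choose a real $\omega_0\in C_c^\infty((-1,1)^d)$ with $\sum_k\omega_0(x-k)^2=1$. To each lattice cube $Q=bk+\{-b,\dots,b-1\}^d$ attach the window $w_Q(p)=\omega_0(p/b-k)$. A Parseval frame of $\ell_2(Q)$ is formed by $w_Q/\|w_Q\|$ together with the projections of the discrete Fourier basis onto $w_Q^\perp$. Multiply these vectors by $w_Q$, restrict them to $\mathcal G_n$, and collect them over all $Q$. The result is a Parseval frame of $\ell_2(\mathcal G_n)$.

Each cube supplies one mean coefficient and the Fourier coefficients of $w_Q(u-\bar u_Q)$, where $\bar u_Q$ is the mean of $u$ with weights $w_Q^2$. We retain all $O((n/b)^d)$ mean coefficients.

*The cubes away from the edge.* Here $|u-\bar u_Q|\le Cb/n$. The total energy of the Fourier coefficients is at most $Cn^d(b/n)^2\le C\beta^2n^{d-1}$.

*The cubes near the edge.* There are $O((n/b)^{d-1})$ cubes whose voxels meet the edge. On each, replace $g_0$ and $g$ by constants, and replace $\Omega$ by a tangent half-space with unit normal $\nu$. In voxel units the boundary moves by $O(b^2/n)$. Since averaging is an $L_2$ contraction,

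$$u(p)=c_0+c_1G(\nu\cdot p)$$

up to an error of squared norm $C\beta^2b^{d-1}$ on $Q$. Here $c_0,c_1$ are bounded, and $G$ is a distribution function whose density is at most $\sqrt d$.

Take a nonnegative $\psi\in C_c^\infty(-1,1)$ whose integer translates sum to one, and define $\hat G_k(t)=\psi(bt-k)\hat G(t)$. The remainder $G^\flat=G-\sum_{|k|\le bT}G_k$ satisfies $\|G^\flat\|_2\le C/T$ and $\|(G^\flat)'\|_2\le C$. Hence

$$\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|G^\flat|^2\le C/T .$$

Each unit slab contains $O(b^{d-1})$ points of $Q$. So $G^\flat$ contributes energy at most $Cb^{d-1}/T$.

Since $G$ is bounded and $|\hat G(t)|\le1/|t|$ for $t\ne0$, we have $\|G_k\|_\infty\le C/(1+|k|)$. By Bernstein's inequality, $w_Q(p)G_k(\nu\cdot p)$ is the plane wave $e^{ik\nu\cdot p/b}$ times a bump whose derivatives of order $j$ are $O(b^{-j}/(1+|k|))$. Summation by parts bounds its Fourier coefficient at $\xi$ by

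$$C_K\,b^{d/2}(1+|k|)^{-1}\big(1+b\operatorname{dist}(\xi,\,k\nu/b+2\pi\mathbb Z^d)\big)^{-K}.$$

The constant $c_0-\bar u_Q$ obeys the same bound with $k=0$. Summing over $|k|\le bT$, the coefficients $\hat c$ of these terms together satisfy

$$\sum_\xi|\hat c(\xi)|^{1/2}\le Cb^{d/4}(bT)^{1/2}.$$

Their energy beyond the $m$ largest is therefore at most $Cb^d(bT)^2m^{-3}$. With $m=bT$ this is $Cb^{d-1}/T$.

*Collecting the cubes.* We have retained at most

$$C(n/b)^d+C(n/b)^{d-1}bT\le C_{\beta,T}\,n^{d/2}$$

coefficients, and the others have energy at most $C(\beta^2+1/T)n^{d-1}$. Choose $\beta$ and $T$ so that $C(\beta^2+1/T)\le\epsilon$. ∎

## 5 Discussion

### 5.1 Analysis and synthesis

The lower bounds concern coefficients that depend linearly on the pixels. They do not forbid sparse expansions with freely chosen coefficients. For pixel averages, the frame in the proof of Theorem 3.3(b) satisfies

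$$S_nf=\sum_\mu n\langle f,\gamma_\mu\rangle\,U^*\gamma_\mu .$$

Truncating this series gives per-pixel error $O(m^{-2}(\log m)^3)$ on $\mathcal E$ for every $m\ge2$. At $m=cn$ this is about $n^{-2}$, whereas the analysis coefficients in every Parseval frame have worst-case tail at least $c/n$. Thus sparse descriptions of digital edges exist, but no well-conditioned frame analysis operator computes them. This accounts for the role of the adaptive search in wedgelet estimation [7].

### 5.2 Statistical estimation

The conjecture in [2] does not specify its estimator. Theorem 3.2 excludes the thresholding procedures described there. It does not cover iterative or model-selection methods that use a ridgelet transform as a subroutine.

When $\varrho$ is a power of $n$, Theorem 3.1 still applies to the ideal risk. In that case our $c/n$ bound for the actual risk uses images with two nearby edges. We do not know whether one edge suffices.

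The results are asymptotic, and the constants deteriorate as the aliasing becomes weaker.

### 5.3 Refinements

In dimension $d\ge3$, Theorem 3.4 gives the order of the number of terms needed for the tail $\epsilon/n$ with $\epsilon$ small and fixed. The dependence on $\epsilon$ remains open. Determining it seems to require an uncertainty principle for many aliases at once.
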